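\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\title{The Price of Polynomial Time\\ in the Convex Hull Membership Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
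In the convex hull membership (CHM) problem, a learner samples $K$ Gaussian arms in $\R^d$ and must decide, with error probability at most $\delta$, whether a given point is a convex combination of their means. With known means this is a linear program, and in dimension one a simple algorithm attains the optimal sample complexity $T^*(\mu)\ln(1/\delta)$. We show that in higher dimensions polynomial running time costs samples, and we determine the exponent of the cost. We give a polynomial-time algorithm whose leading term is within $O(\sqrt{d\log d})$ of the optimum on every instance, for any number of arms. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm is within $d^{1/2-\eps}$, even at confidence levels where unlimited computation is within a constant factor. This holds for feasible and infeasible instances separately. Under the same hypothesis, our arguments show that $1/4$ is the optimal exponent for approximating the Euclidean diameter of a polytope given by inequalities.
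\end{abstract}

\section{Introduction}

Pure exploration in multi-armed bandits asks how many adaptively chosen samples are needed to answer a question about unknown distributions. At fixed confidence there is a general answer: about $T^*(\mu)\ln(1/\delta)$, where the \emph{characteristic time} $T^*(\mu)$ is defined by a game between an allocation of samples and an alternative instance \cite{GK}. General algorithms approach this bound, provided that they can optimize over the alternatives \cite{DKM}.

We study the convex hull membership (CHM) problem, where the question is whether a given point lies in the convex hull of the $K$ means. It models testing Pareto stationarity from noisy gradients \cite{QT}, and testing whether several data sources can be mixed into a representative data set \cite{NST}. Both applications have vector-valued arms.

Qiao and Tewari \cite{QT} solved the one-dimensional problem with an algorithm called Thompson-CHM. For $d\ge2$ they proposed a variant that uses an oracle for the optimal weights. They asked for the form of these weights and conjectured that the one-dimensional theory carries over. Since the alternative set is far from convex, even implementing such algorithms is a recognized difficulty \cite{GGSS}. This leaves a basic question: \emph{how close to $T^*(\mu)\ln(1/\delta)$ can a polynomial-time algorithm get in dimension $d$?}

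The answer is a factor of $\sqrt d$, up to lower-order factors. We make three contributions.

\begin{itemize}
\item Under the randomized Exponential Time Hypothesis (ETH), every efficient $\delta$-correct strategy loses a factor $d^{1/2-\eps}$, even when $\ln(1/\delta)$ is an arbitrarily large polynomial in $d$ (Theorem~\ref{thm:lower}). The loss occurs both in certifying membership and in certifying non-membership.
\item We give an efficient strategy, Certify-CHM, that loses only $O(\sqrt{d\log d})$ in the leading term, whatever the number of arms (Theorem~\ref{thm:upper}). This guarantee is unconditional and non-asymptotic, and assumes no bound on the means.
\item We approximate the Euclidean diameter of a polytope within $O((d\log d)^{1/4})$ in polynomial time, and show that $d^{1/4-\eps}$ is impossible under ETH (Theorem~\ref{thm:diam}). The best previous ratio known to us is $O(\sqrt{d/\log d})$.
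\end{itemize}

\section{Related Work}

\textbf{Convex Hull Membership:} The noiseless problem is a linear program; see \cite{Kal} for recent algorithms. Niss, Sun and Tewari \cite{NST} introduced the stochastic problem and proved bounds for Bernoulli arms. Thompson-CHM \cite{QT} builds on Murphy Sampling \cite{KKG}. Gangrade et al.\ \cite{GGSS} test feasibility of linear programs from bandit feedback, with bounds in terms of a margin. These works give no computational lower bound, and no polynomial-time guarantee relative to $T^*$ in growing dimension.

\textbf{Computation in Pure Exploration:} The game-based algorithms of \cite{DKM} assume a best-response oracle. For best-arm identification in combinatorial semi-bandits, Tzeng et al.\ \cite{TWPL} showed that optimal sample complexity is compatible with polynomial time, given efficient linear optimization. For CHM, an efficient algorithm for the noiseless problem turns out not to be enough.

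\textbf{Norm Maximization over Polytopes:} For convex bodies given by oracles, the best polynomial-time ratio for the diameter is $\Theta(\sqrt{d/\log d})$ \cite{BGKKLS}. For centrally symmetric polytopes with $K$ facets, semidefinite programming gives $O(\sqrt{\log K})$ \cite{NRT}. For general polytopes, Brieden \cite{Bri} ruled out constant ratios unless $\mathrm P=\mathrm{NP}$.

\textbf{Borrowed Tools:} Our strategy follows the explore-then-verify scheme of Karnin \cite{Kar}. Its allocation uses affine decision rules \cite{BGGN}, a Gaussian argument as in \cite{NRT}, and Maurey's sampling method \cite{Pis}. Balancing a relaxation against a list of test vectors is also the idea behind the matrix norm estimates of \cite{GMU}. Our reduction has subexponential size, as in \cite{AIM}. It checks consistency by fingerprints, as in \cite{KLM}, and uses graphs of polynomials as nearly orthogonal nonnegative vectors, as in \cite{DeV}.

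\section{Problem Setup and Formulation}

Pulling arm $i\in[K]$ returns an independent draw from $\mathcal N(\mu_i,I_d)$. We translate the query point to the origin. We write $|\cdot|$ for the Euclidean norm, $x_\pm=\max(\pm x,0)$ coordinatewise, and $\Delta$ for the probability simplex in $\R^K$.

\begin{definition}[feasibility]
An instance $\mu=(\mu_1,\dots,\mu_K)$ is \emph{feasible} if $0\in\Conv(\mu_1,\dots,\mu_K)$, and \emph{infeasible} otherwise. The set of instances with the opposite answer is $\Alt(\mu)$.
\end{definition}

\begin{definition}[$\delta$-correctness and efficiency]
A strategy with stopping time $\tau$ is \emph{$\delta$-correct} if, on every instance, it stops with a wrong answer with probability at most $\delta$. It is \emph{efficient} if it is a randomized Turing machine that receives $K,d,\delta$, reads the observations $X_s$ digit by digit, and completes its first $t$ rounds in time polynomial in $K$, $d$, $t$, the bit length of $\delta$ and $\ln(2+\max_{s\le t}|X_s|)$.
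\end{definition}

For $w\in\Delta$ let $\|x\|_w^2=\sum_iw_i|x_i|^2$, and define
\[
\rho_w(\mu)=\inf_{\lambda\in\Alt(\mu)}\|\mu-\lambda\|_w,\qquad
\rho(\mu)=\max_{w\in\Delta}\rho_w(\mu),\qquad T^*(\mu)=\frac{2}{\rho(\mu)^2}.
\]
The maximum exists because $\rho_w^2$ is an infimum of linear functions of $w$. Every $\delta$-correct strategy with $\delta<1/2$ has $\E_\mu[\tau]\ge T^*(\mu)\kl(\delta,1-\delta)$, where $\kl$ is the binary relative entropy \cite{GK}.

\begin{lemma}\label{lem:formula}
\begin{enumerate}
\item[(a)] If $\mu$ is feasible, then $\rho_w(\mu)^2=\min_{|u|=1}\sum_iw_i\ip{\mu_i}{u}_+^2$.
\item[(b)] If $\mu$ is infeasible, then $\rho_w(\mu)=0$ when some $w_i=0$, and otherwise
\[
\rho_w(\mu)^2=\min_{p\ge0,\ p\ne0}\ \frac{|\sum_ip_i\mu_i|^2}{\sum_ip_i^2/w_i}.
\]
\item[(c)] For all $\mu$ and $\nu$, $|\rho(\mu)-\rho(\nu)|\le\max_i|\mu_i-\nu_i|$.
\end{enumerate}
\end{lemma}

All proofs are in Appendix~\ref{app}.

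\section{A Computational Lower Bound}

By ETH we mean the following hypothesis: for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{cn})$.

\begin{theorem}\label{thm:lower}
Assume ETH and fix $\eps>0$. The following hold for feasible instances, and also for infeasible instances.
\begin{enumerate}
\item[(a)] No randomized polynomial-time algorithm, given $\mu$, approximates $T^*(\mu)$ within $d^{1/2-\eps}$.
\item[(b)] Fix an integer $c\ge1$ and an efficient $\delta$-correct strategy. For infinitely many $d$ there is an instance with $K\le d^2$, $\max_i|\mu_i|\le d^8$ and $T^*(\mu)\le1$ on which, at $\delta=2^{-d^c}$,
\[
\E_\mu[\tau]\ge d^{1/2-\eps}\ln(1/\delta).
\]
\end{enumerate}
\end{theorem}

For $c\ge3$, a strategy with unlimited computation needs only $O(\ln(1/\delta))$ samples on all these instances, by Lemma~\ref{lem:stop} below. The loss is therefore computational. Some bound on $\ln(1/\delta)$ is needed in (b), because a strategy that takes exponentially many samples is allowed exponential time.

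Call a 3-CNF formula \emph{far} if every assignment violates at least an $\eps_0$ fraction of its clauses. Dinur's PCP theorem \cite{Din} gives an absolute $\eps_0>0$ and a polynomial-time reduction that preserves satisfiability, maps unsatisfiable formulas to far ones, and increases the size by a polylogarithmic factor. With the sparsification lemma \cite{IPZ}, ETH thus implies:
\begin{quote}
$(\ast)$ For no $\kappa>0$ can satisfiable formulas with $n$ clauses be distinguished from far ones in randomized time $\exp(O(n^{1-\kappa}))$.
\end{quote}
The core of Theorem~\ref{thm:lower} converts this gap into a gap in sparsity.

\begin{proposition}\label{prop:gap}
Let $1/\eta\ge10$ be an integer. There are $\kappa>0$ and a deterministic algorithm, with running time $\exp(O(n^{1-\kappa}))$, that maps a 3-CNF formula with $n$ clauses ($n$ large) to:
\begin{itemize}
\item integers $n\le D\le M\le D^{1+\eta}$;
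\item an integer matrix $A$ with entries bounded by $M^4$, whose numbers of rows and columns lie in $[D,M]$;
\item an integer vector $a\ge0$ with $|a|=M$, and a set $O$ of $D$ columns.
\end{itemize}
They have the following properties.
\begin{enumerate}
\item[(i)] If $u\ge0$, $Au=0$ and $\ip au=0$, then $u=0$.
\item[(ii)] If the formula is satisfiable, then $O$ has a partition into $\sqrt D$ sets $O'$ of size $\sqrt D$. For each of them there is $u\ge0$ with $Au=0$, $\ip au=\sqrt D$ and $u|_O=\mathbf 1_{O'}$.
\item[(iii)] If the formula is far, then $|u|\le2D^{-1/2+\eta}\bigl(\ip au+|Au|\bigr)$ for all $u\ge0$.
\end{enumerate}
\end{proposition}

The linear system describes a process that goes through a list of tests of the formula. At each test it picks an accepting local assignment, views it as a polynomial over $\F_q$, and emits a random point of its graph. A fixed choice spreads the emitted point over $q$ values. A diffuse choice spreads it over nearly $q^2$ values. Fingerprint constraints force all the non-diffuse choices in a run to agree with one global assignment. For a far formula, almost all choices are therefore diffuse. The ratio between $q$ and $q^2$ gives the exponent $1/2$.

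\section{Algorithm}

The strategy estimates the means coarsely, computes an allocation with a certified value, and checks the estimate on fresh samples.

\begin{definition}[certifier]
For $\alpha\ge1$, an \emph{$\alpha$-certifier} maps each rational instance $\nu$ to a rational pair $(w,v)$ with $w\in\Delta$ and $\rho(\nu)^2/\alpha\le v\le\rho_w(\nu)^2$.
\end{definition}

\subsection{Stopping rule}

The open $\|\cdot\|_w$-ball of radius $\sqrt v$ around $\nu$ contains no alternative to $\nu$. It is thus enough to verify that $\mu$ lies in this ball, as Algorithm~\ref{alg} does. In phase $j$, each empirical mean is rounded to a rational vector with error at most $2^{-j-1}$.

\begin{algorithm}[ht]
\caption{Certify-CHM}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} risk $\delta\le1/2$ and a certifier.
\FOR{$j=1,2,\dots$}
\STATE Pull each arm $60\cdot4^j(d+\lceil\ln K\rceil+j)$ times. Let $\nu$ be the means of these samples.
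\STATE Run the certifier on $\nu$ to obtain $(w,v)$.
\IF{$\sqrt v\ge4\cdot2^{-j}$}
\STATE Set $L_j=Kd+\lceil\log_2(1/\delta)\rceil+j$ and $n=400L_j/v$.
\STATE Pull each arm $i$ another $\lfloor nw_i\rfloor+1$ times. Let $\hat\mu$ be the means of these samples.
\STATE If $\|\hat\mu-\nu\|_w\le\sqrt v/2$, stop and return the answer for $\nu$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stop}
With any $\alpha$-certifier, Certify-CHM is $\delta$-correct. There is an absolute constant $C$ such that, whenever $T^*=T^*(\mu)<\infty$,
\begin{equation}\label{eq:bound}
\E_\mu[\tau]\le C\alpha T^*\ln(1/\delta)+CK(1+\alpha T^*)\bigl(d+\ln(2K+\alpha T^*)\bigr).
\end{equation}
The strategy is efficient if the certifier runs in polynomial time.
\end{lemma}

With unlimited computation one can take $\alpha=2$.

\subsection{Sampling rule}

The certifier first decides by linear programming whether $\nu$ is feasible. The two cases use different allocations.

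\textbf{Infeasible case.} Define the gaps
\[
\gamma_i=\min\Bigl\{\Bigl|\sum_jp_j\nu_j\Bigr|:\ p\ge0,\ p_i=1\Bigr\}>0.
\]
On the set of $u$ with $|u|\le1$ and $\ip{\nu_i}u>0$ for all $i$, consider the convex function
\[
H(u)=\sum_{i=1}^K\frac1{\gamma_i\ip{\nu_i}u}.
\]
We minimize $H$ and sample each arm in proportion to its term.

\begin{proposition}\label{prop:inf}
Let $\nu$ be infeasible. The allocation $w_i=1/(H(u)\gamma_i\ip{\nu_i}u)$ satisfies $\rho_w(\nu)^2\ge1/H(u)$. Moreover,
\[
T^*(\nu)\le2\min_uH(u)\le\sqrt d\;T^*(\nu).
\]
\end{proposition}

\textbf{Feasible case.} Here every separating direction must be ruled out. Checking only the coordinate directions can lose a factor $d$. We do better with test directions adapted to the arms.

\begin{proposition}\label{prop:dir}
Suppose that $P=\{u:\ip{\nu_i}u\le1\text{ for all }i\}$ is bounded, and let $R=\max_{u\in P}|u|$. In polynomial time one can compute $w^0\in\Delta$, a number $0<B\le16\sqrt{d\ln(2d)}\,R$, and a finite set $\Theta=-\Theta$ of nonzero vectors such that
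\begin{equation}\label{eq:dir}
|u|^2\le\Bigl(|u|+B\sum_iw_i^0\ip{\nu_i}u_+\Bigr)\max_{\theta\in\Theta}\frac{\ip\theta u}{|\theta|}\qquad\text{for all }u\in\R^d.
\end{equation}
\end{proposition}

Write $f_w(u)=\sum_iw_i\ip{\nu_i}u_+^2$. Half of the samples follow $w^0$, which controls the first factor in \eqref{eq:dir}. The other half control the second factor, by following an approximate maximizer $w^1$ of the concave function
\[
G(w)=\min_{\theta\in\Theta}\ |\theta|^2\min\{f_w(u):\ip\theta u=1\}.
\]

\begin{theorem}\label{thm:upper}
These allocations give a deterministic polynomial-time $\alpha$-certifier with $\alpha=100\sqrt{d\ln(2d)}$. Hence Certify-CHM is efficient and $\delta$-correct, and satisfies \eqref{eq:bound} with this $\alpha$.
\end{theorem}

\section{Extensions and Connections}

\subsection{The diameter of a polytope}

Propositions~\ref{prop:gap} and~\ref{prop:dir} are geometric statements, and they also match outside the bandit setting.

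\begin{theorem}\label{thm:diam}
The Euclidean diameter of a polytope in $\R^d$, given by rational inequalities, can be approximated within $O((d\ln(2d))^{1/4})$ in deterministic polynomial time. Under ETH, it cannot be approximated within $d^{1/4-\eps}$ in randomized polynomial time for any $\eps>0$.
\end{theorem}

\subsection{Connections with the one-dimensional theory}

For $d=1$, Proposition~\ref{prop:inf} is an equality and recovers the formula $T^*=\sum_i2/|\mu_i|^2$ of \cite{QT} for infeasible instances. That formula is also stated for $d\ge2$ in \cite[Section 6.2]{QT}. There it is a valid lower bound, but it is not the characteristic time. For the two means $(\pm1,\eps)$ it is at most $4$, while Lemma~\ref{lem:formula}(b) with $p=(1,1)$ gives $T^*\ge2/\eps^2$.

Projecting onto a line, as suggested in the appendix of \cite{QT}, can lose a factor $d$. For $\mu_i=e_i$, $i\le d$, we have $T^*=2d$. The projection onto a separating unit vector $u$ has characteristic time $\sum_i2/u_i^2\ge2d^2$.

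Finally, knowing good weights does not remove the obstruction. The hard instances of Theorem~\ref{thm:lower}(b) come with an explicit allocation $w$ satisfying $2/\rho_w^2\le1$. The difficulty lies in knowing when it is safe to stop.

\section{Discussion and Conclusion}

Under ETH, the factor in samples that polynomial time costs in Gaussian CHM has exponent exactly $1/2$ in the dimension. An efficient extension of Thompson-CHM could still be optimal in the limit $\delta\to0$. By Theorem~\ref{thm:lower}, however, it cannot come close to that limit on all instances while $\ln(1/\delta)$ is polynomial.

Two questions remain. The first is whether ETH can be replaced by $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The second concerns longer running times. For feasible instances, the proof of Proposition~\ref{prop:dir} gives a certifier with $\alpha=O(1+\sqrt{d\ln(2K)/k})$ at the cost of a factor $(2d)^{O(k)}$ in time. We do not know whether this trade-off is optimal.

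\appendix
\section{Appendix and Proofs}\label{app}

\subsection{Proofs for the lower bound}

\subsubsection{Proof of Lemma~\ref{lem:formula}}

(a) An instance $\lambda$ is infeasible exactly when some unit vector $u$ has $\ip{\lambda_i}u<0$ for all $i$. The distance from $\mu_i$ to this half-space is $\ip{\mu_i}u_+$.

(b) If $w_i=0$, moving $\mu_i$ to the origin is free. Otherwise fix $p$. By Cauchy--Schwarz, the least value of $\|\mu-\lambda\|_w^2$ subject to $\sum_ip_i\lambda_i=0$ is the stated ratio. It is attained with $\mu_i-\lambda_i$ proportional to $(p_i/w_i)\sum_jp_j\mu_j$.

(c) If $\mu$ and $\nu$ have the same answer, then $\rho_w(\mu)$ and $\rho_w(\nu)$ are distances to the same set. Otherwise both lie in $[0,\|\mu-\nu\|_w]$. In either case they differ by at most $\|\mu-\nu\|_w\le\max_i|\mu_i-\nu_i|$. Maximize over $w$. \qed

\subsubsection{Proof of Proposition~\ref{prop:gap}}

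Implied constants may depend on $\eta$.

\paragraph{Step 1: a short list of tests.}
Choose an integer $r$ with $(1-\eps_0/4)^r\le\eta$, and put $\kappa=1/(10r)$ and $g=\lceil n^\kappa\rceil$. Split the variables, padded with dummies, into $g$ \emph{blocks} of $b=\lceil3n/g\rceil$ variables. The clauses fall into at most $g^3$ types according to the blocks of their three variables. Cut each type into \emph{batches} of $\lceil n/g^4\rceil\le2n/g^4$ clauses, with at most one incomplete batch per type. There are at most $2g^4$ batches. If the formula is far, every assignment violates a clause in at least $\eps_0g^4/2$ of them, which is a fraction at least $\eps_0/4$.

A \emph{test} is an ordered $r$-tuple of batches. It accepts an assignment that satisfies all its clauses. Number the tests $1,\dots,m$. Then $gm=O(g^{4r+1})=O(\sqrt n)$. Each test reads at most $3r$ blocks, hence at most $\ell=3rb$ bits. By the choice of $r$,
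\begin{equation}\label{eq:far}
\text{for a far formula, every assignment is rejected by at least $(1-\eta)m$ tests.}
\end{equation}

\paragraph{Step 2: a module.}
Let $q$ be the least prime with $q^\eta\ge4\ell$. Put $\Omega=\F_q^2$ and $D_0=|\Omega^m|=q^{2m}$. A \emph{label} of test $j$ is a pair $\xi=(\sigma,e)$, where $\sigma$ is an accepted assignment to the blocks that the test reads, and $e\in\F_q$ is a \emph{shift}. Let $\psi_\xi\in\R^\Omega$ be the uniform probability vector on the graph of the polynomial $e+\sum_{i\ge1}\sigma_iX^i$. Distinct labels of one test give distinct polynomials of degree at most $\ell$, so
\begin{equation}\label{eq:rs}
|\psi_\xi|^2=1/q,\qquad \ip{\psi_\xi}{\psi_{\xi'}}\le\ell/q^2\quad(\xi\ne\xi').
\end{equation}

An \emph{array} $\pi$ has an entry $\pi(x,\xi)$ for each level $j\in[m]$, each $x\in\Omega^{j-1}$ and each label $\xi$ of test $j$. Write $\pi_j$ for its part at level $j$. Define vectors indexed by $\Omega^{j-1}$ and $\Omega^j$ by
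\[
(\inn_j\pi)(x)=\sum_\xi\pi(x,\xi),\qquad(\out_j\pi)(x,\omega)=\sum_\xi\pi(x,\xi)\psi_\xi(\omega).
\]
The map $\pi_j\mapsto\out_j\pi$ does not increase the $\ell_1$ norm. For $\pi\ge0$, expanding the square and using \eqref{eq:rs} gives
\begin{equation}\label{eq:contract}
|\out_j\pi|\le|\inn_j\pi|,\qquad|\out_j\pi|\le\zeta\,|\inn_j\pi|+|\pi_j|,\qquad\text{where }\zeta=\sqrt\ell/q\le1.
\end{equation}

Let $q'$ be the least prime larger than $gb(mD_0)^2$. For $h\in\F_{q'}$, the \emph{$h$-fingerprint} of a block value $s\in\{0,1\}^b$ is $\sum_is_ih^{i-1}\in\F_{q'}$. Two distinct values have the same fingerprint for fewer than $b$ choices of $h$. For $\phi\in\F_{q'}^g$, a label is \emph{$(h,\phi)$-consistent} if every block $i$ that it assigns has $h$-fingerprint $\phi_i$.

A \emph{module} has the following variables: an input $z\in\R$, an output $y\in\R^{\Omega^m}$, an array $\pi$, and an array $\pi^{h,\phi}$ for every pair $(h,\phi)$. Entries of $\pi^{h,\phi}$ at labels that are not $(h,\phi)$-consistent are the constant $0$. The equations are
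\begin{align}
&\textstyle\sum_{x,\xi}\pi_j(x,\xi)=z\quad(j\le m),\qquad\out_m\pi=y,\label{eq:m1}\\
&\textstyle\sum_\phi\pi^{h,\phi}=\pi\quad(\text{all }h),\label{eq:m2}\\
&\inn_{j+1}\pi^{h,\phi}=\out_j\pi^{h,\phi}\quad(\text{all }h,\phi\text{ and }j<m).\label{eq:m3}
\end{align}
Let $S$ be the larger of the number of variables and the number of scalar equations. Each test has at most $q2^\ell$ labels, and $\ln q'=O(m\ln n)$. Hence
\[
\ln S=O(\ell+gm\ln n)=O(n^{1-\kappa}).
\]

\begin{lemma}\label{lem:module}
Give the variables of a module nonnegative values. Let $E$ be the sum of the absolute residuals of its scalar equations. Then every variable is at most $z+E$. If the formula is far, then
\[
|y|\le D_0^{-1/2+\eta}z+D_0E.
\]
\end{lemma}

\begin{proof}
Put $Z=z+E$. By \eqref{eq:m1} and \eqref{eq:m2}, each of $\pi_j$, $\sum_\phi\pi_j^{h,\phi}$ and $y$ has total mass at most $Z$. This proves the first claim.

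Call $(x,\xi)$ \emph{heavy} if $\pi(x,\xi)>Z/D_0$. There are at most $mD_0$ heavy pairs. Let $V_i$ be the set of values that their labels assign to block $i$. Since $q'>gb(mD_0)^2$, we can fix $h$ such that the $h$-fingerprint is injective on every $V_i$.

For each $\phi$ define a global assignment $\sigma^\phi$. It gives block $i$ the element of $V_i$ with fingerprint $\phi_i$ if there is one, and an arbitrary value otherwise. Let $J(\phi)$ be the set of tests that reject $\sigma^\phi$. If a heavy pair at level $j$ has an $(h,\phi)$-consistent label, then this label agrees with $\sigma^\phi$, so test $j$ accepts $\sigma^\phi$. Therefore the array
\[
\pi^J=\sum_{\phi:\,J(\phi)=J}\pi^{h,\phi}
\]
vanishes on all heavy pairs at the levels $j\in J$.

The non-heavy part of $\pi_j$ has squared norm at most $Z^2/D_0$. By \eqref{eq:m2}, it follows that $|\pi_j^J|\le q^{-m}Z+E$ for $j\in J$. Also $\inn_1\pi^J\le Z$, and \eqref{eq:m3} gives $|\inn_{j+1}\pi^J|\le|\out_j\pi^J|+E$. Apply the second inequality of \eqref{eq:contract} at the levels in $J$ and the first at the other levels. This gives
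\[
|\out_m\pi^J|\le\zeta^{|J|}Z+m(q^{-m}Z+2E).
\]
At most $2^m$ sets $J$ occur. By \eqref{eq:far}, each has $\zeta^{|J|}\le\ell^{m/2}q^{-(1-\eta)m}$. By \eqref{eq:m1} and \eqref{eq:m2}, $|y-\sum_J\out_m\pi^J|\le E$. Hence
\[
|y|\le2^m(m+1)\ell^{m/2}q^{-(1-\eta)m}Z+(2^{m+1}m+1)E.
\]
Since $2^m(m+1)\ell^{m/2}\le(4\ell)^m\le q^{\eta m}$, the first term is at most $D_0^{-1/2+\eta}(z+E)$. Finally, $2^{m+1}m+2\le D_0$.
\end{proof}

Suppose instead that $\sigma$ satisfies the formula. Choose any shifts $e_1,\dots,e_m$, and let $\xi_j$ be the label of test $j$ given by $\sigma$ and $e_j$. Put $\pi(x,\xi_j)=z\prod_{i<j}\psi_{\xi_i}(x_i)$, and set the other entries to zero. For each $h$, put $\pi^{h,\phi}=\pi$ when $\phi$ is the vector of $h$-fingerprints of $\sigma$, and $\pi^{h,\phi}=0$ otherwise. This solves the module exactly, with
\begin{equation}\label{eq:yes}
y=z\,\psi_{\xi_1}\otimes\dots\otimes\psi_{\xi_m}.
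\end{equation}
This vector is constant on a product of graphs, which has $\sqrt{D_0}$ points. As the shifts vary, these products partition $\Omega^m$.

\paragraph{Step 3: a tree of modules.}
A module has many more variables than outputs. Composing modules makes this overhead negligible. Let $k$ be the least integer such that $D=D_0^k$ satisfies $D^\eta\ge S$, and put $M=DS$. Then $n\le q\le D\le M\le D^{1+\eta}$ and $\ln M=O(n^{1-\kappa})$.

Take the complete $D_0$-ary tree of depth $k$, with one variable at each node. At each internal node place a module whose input is the variable of that node and whose outputs are the variables of its children. Let $O$ be the set of leaves and $z_0$ the root variable. There are at most $D$ modules, so the numbers of variables and equations lie in $[D,M]$.

Let $z\ge0$ now denote the vector of all variables, and $E$ the total absolute residual. Applying Lemma~\ref{lem:module} along a path shows that every variable is at most $z_0+E$. Let $z^{(j)}$ be the vector of node variables at depth $j$, and $E_j$ the total residual of the modules placed there. For a far formula, Lemma~\ref{lem:module} and the triangle inequality give
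\[
|z^{(j+1)}|\le D_0^{-1/2+\eta}|z^{(j)}|+D_0E_j,\qquad\text{so}\qquad|z^{(k)}|\le D^{-1/2+\eta}z_0+D_0E.
\]

Substitute $z_i=u_i$ for $i\in O$ and $z_i=Mu_i$ otherwise. Define $a$ by $\ip au=z_0$. Write the system as $A_0u=0$ and put $A=qM^2A_0$. The original coefficients lie in $\{0,\pm1,\pm1/q\}$, so $A$ is an integer matrix with entries bounded by $M^4$. Also $E\le\sqrt M|A_0u|\le M^{-3/2}|Au|$.

Property (i) holds because every variable is at most $z_0+E$. For the same reason, the part of $u$ outside $O$ has norm at most $M^{-1/2}(z_0+E)$. For a far formula we obtain
\[
|u|\le2D^{-1/2+\eta}\ip au+(D_0+1)M^{-3/2}|Au|,
\]
which implies (iii). For (ii), set $z_0=\sqrt D$ and use the solution \eqref{eq:yes} in every module, with one vector of shifts for each depth. The leaf vector is the indicator of a set of size $\sqrt D$, and these sets partition $O$ as the shifts vary. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

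Apply Proposition~\ref{prop:gap} with $\eta\le\eps/8$, and put $\beta=2D^{-1/2+\eta}$.

\paragraph{Feasible instances.}
Let $d$ be the number of columns of $A$. The arms are $a$, the vectors $\pm MA_j$ for the rows $A_j$ of $A$, and $-M^7e_i$ for $i\le d$. By (i), no nonzero $u$ has nonpositive inner product with every arm. So the instance is feasible.

Suppose the formula is far. Apply (iii) to $u_+=u+u_-$, and use $\beta^{-1}+|a|+\|A\|_{\rm op}\le M^6$. For every $u\in\R^d$ this gives
\[
|u|\le\beta\bigl(\ip au_++|Au|+M^6|u_-|\bigr).
\]
Put weight $1/2$ on $a$ and spread the rest evenly over the other arms, of which there are at most $3M$. Then
\[
\sum_iw_i\ip{\mu_i}u_+^2\ge\tfrac12\bigl(\ip au_+^2+|Au|^2+M^{12}|u_-|^2\bigr)\ge\frac{|u|^2}{6\beta^2}.
\]
By Lemma~\ref{lem:formula}(a), $T^*\le48D^{-1+2\eta}$.

Suppose the formula is satisfiable, and take $u$ from (ii). Only the arm $a$ has positive inner product with $u$. Thus $\rho_w^2\le\ip au^2/|u|^2\le\sqrt D$ for every $w$, and $T^*\ge2D^{-1/2}$.

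\paragraph{Infeasible instances.}
Take one arm $\mu_i=(a_i,Ae_i)$ for each column $i$, so that $d-1$ is the number of rows. Then $|\sum_ip_i\mu_i|^2=\ip ap^2+|Ap|^2$, and the instance is infeasible by (i).

If the formula is far, this quantity is at least $|p|^2/(2\beta^2)$ for $p\ge0$. With uniform weights, Lemma~\ref{lem:formula}(b) gives $T^*\le4\beta^2M\le16D^{3\eta}$.

If the formula is satisfiable, fix any positive $w\in\Delta$. Some set $O'$ in (ii) has total weight at most $D^{-1/2}$. By Cauchy--Schwarz, $\sum_{i\in O'}1/w_i\ge D^{3/2}$. Taking $p$ to be the corresponding $u$ gives $\rho_w^2\le D/D^{3/2}$. Hence $T^*\ge2\sqrt D$.

\paragraph{Proof of (a).}
In both constructions, let $U$ be the upper bound on $T^*$ for far formulas. Multiply all means by a power of two whose square lies in $[U,4U)$. We have $D\le d\le2D^{1+\eta}$. For large $n$ it follows that $K\le d^2$, $\max_i|\mu_i|\le d^8$, and
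\begin{equation}\label{eq:gap}
\text{far}\ \Longrightarrow\ T^*\le1,\qquad\text{satisfiable}\ \Longrightarrow\ T^*\ge D^{1/2-3\eta}/96\ge d^{1/2-\eps/2}.
\end{equation}
Any polynomial in $d$ is $\exp(O(n^{1-\kappa}))$, so $(\ast)$ gives (a).

\paragraph{Proof of (b).}
Put $N=d^{1/2-\eps}\ln(1/\delta)$ and suppose that (b) fails. For all large far formulas, Markov's inequality then gives $\PP_\mu(\tau\le4N)\ge3/4$.

We claim that $\PP_\mu(\tau\le4N)\le1/2$ for all large satisfiable formulas. Otherwise, let $\mathcal E$ be the event that the strategy stops by time $4N$ with the correct answer for $\mu$. Then $\PP_\mu(\mathcal E)\ge1/4$, while $\PP_\lambda(\mathcal E)\le\delta$ for every $\lambda\in\Alt(\mu)$. Let $N_i$ count the pulls of arm $i$ up to time $\min(\tau,\lfloor4N\rfloor)$. The change-of-measure inequality \cite[Lemma 1]{KCG} gives
\[
\frac12\sum_i\E_\mu[N_i]\,|\mu_i-\lambda_i|^2\ge\kl\bigl(\PP_\mu(\mathcal E),\PP_\lambda(\mathcal E)\bigr)\ge\frac14\ln\frac1\delta-\ln2\ge\frac18\ln\frac1\delta.
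\]
The infimum of the left side over $\lambda$ is at most $4N/T^*$. Hence $T^*\le32d^{1/2-\eps}$, which contradicts \eqref{eq:gap}.

Simulating the strategy for $\lfloor4N\rfloor$ rounds therefore distinguishes far formulas from satisfiable ones. Since $\mu$ is explicit, the Gaussian digits that the strategy reads can be generated in polynomial time, with total variation error $o(1)$. We abort if an observation has norm above $2^d$, which also has probability $o(1)$. The simulation takes time polynomial in $d$, contradicting $(\ast)$. \qed

\subsection{Proofs for the algorithm}

\subsubsection{Proof of Lemma~\ref{lem:stop}}

We use the bound $\PP(\chi^2_k\ge2k+3x)\le e^{-x}$ \cite{LM}. In phase $j$, let $Y_j=2^j\max_i|\nu_i-\mu_i|$. Conditionally on reaching this phase, a union bound over the arms gives $\PP(Y_j>s)\le e^{-5js^2}$ for $s\ge1$, rounding included. Hence
\begin{equation}\label{eq:explore}
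\PP(Y_j>1)\le\E\bigl[Y_j^2\,\mathbf 1\{Y_j>1\}\bigr]\le32^{-j}.
\end{equation}

Call the second round of sampling in a phase a \emph{verification}. It is \emph{accurate} if $\|\hat\mu-\mu\|_w\le\sqrt v/4$. Rounding contributes at most $2^{-j-1}\le\sqrt v/8$ to this norm. Before rounding, $n\|\hat\mu-\mu\|_w^2$ is bounded by a $\chi^2_{Kd}$ variable, and $nv/64\ge2Kd+3\ln(8^j/\delta)$. So, given the past, a verification in phase $j$ is inaccurate with probability at most $\delta8^{-j}$.

\emph{Correctness.} If the strategy stops with a wrong answer, then $\mu\in\Alt(\nu)$, so $\|\mu-\nu\|_w\ge\sqrt v$. Then $\|\hat\mu-\mu\|_w\ge\sqrt v/2$, and the last verification was inaccurate. This has probability at most $\sum_j\delta8^{-j}\le\delta$.

\emph{Number of phases.} If $Y_j\le1$, an accurate verification stops the strategy, because $\|\hat\mu-\nu\|_w\le\sqrt v/4+2^{-j}\le\sqrt v/2$. Let $j_0\ge1$ be the least integer with $\rho(\mu)\ge5\sqrt\alpha\,2^{-j_0}$, so that $4^{j_0}=O(1+\alpha T^*)$. If $j\ge j_0$ and $Y_j\le1$, then Lemma~\ref{lem:formula}(c) gives $\sqrt v\ge\rho(\nu)/\sqrt\alpha\ge4\cdot2^{-j}$, so a verification takes place. Thus for $j\ge j_0$, phase $j+1$ is reached with probability at most $32^{-j}+\delta8^{-j}\le8^{-j}$.

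The last phase $j_*$ therefore has $\E[j_*]\le j_0+1$. The expected number of samples outside verifications is $O(K4^{j_0}(d+\ln K+j_0))$.

\emph{Cost of verification.} A verification uses at most $K+400L_j/v$ samples. The term $K$ is absorbed by the previous bound. By Lemma~\ref{lem:formula}(c), $\rho(\mu)\le\sqrt{\alpha v}+Y_j\sqrt v/4$, so
\[
1/v\le2\alpha T^*\max(1,Y_j^2).
\]
By \eqref{eq:explore}, verifications with $Y_j>1$ contribute $O(\alpha T^*\sum_j32^{-j}L_j)$ in expectation. Inaccurate verifications with $Y_j\le1$ contribute $O(\alpha T^*\sum_j8^{-j}L_j)$. There is at most one other verification, in phase $j_*$, and it contributes $O(\alpha T^*\E[L_{j_*}])$. The total is $O(\alpha T^*(\ln(1/\delta)+Kd+j_0))$, which proves \eqref{eq:bound}.

Apart from the certifier, the strategy uses only rational arithmetic and linear programming. \qed

\subsubsection{Proof of Proposition~\ref{prop:inf}}

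Let $p\ge0$ and $x=\sum_ip_i\nu_i$. By homogeneity, $p_i\gamma_i\le|x|$ for each $i$. Therefore
\[
\sum_i\frac{p_i^2}{w_i}=H(u)\sum_i(p_i\gamma_i)\,p_i\ip{\nu_i}u\le H(u)\,|x|\,\ip xu\le H(u)\,|x|^2.
\]
By Lemma~\ref{lem:formula}(b), $\rho_w^2\ge1/H(u)$, and so $T^*\le2H(u)$.

For the other inequality, let $w^*$ be optimal and put $n_i=w_i^*/\rho(\nu)^2>0$. Then $\sum_in_i=T^*/2$, and
\begin{equation}\label{eq:cop}
\Bigl|\sum_ip_i\nu_i\Bigr|^2\ge\sum_i\frac{p_i^2}{n_i}\qquad\text{for all }p\ge0.
\end{equation}
In particular $\gamma_i\ge n_i^{-1/2}$.

Let $x\ne0$ be the point of $\Conv(\sqrt{n_1}\nu_1,\dots,\sqrt{n_K}\nu_K)$ nearest to the origin. It lies in a supporting hyperplane. By Carath\'eodory's theorem, $x=\sum_is_i\sqrt{n_i}\nu_i$ for some $s\in\Delta$ with at most $d$ nonzero entries. Now \eqref{eq:cop} gives $|x|^2\ge|s|^2\ge1/d$. The vector $u=x/|x|$ thus satisfies $\sqrt{n_i}\ip{\nu_i}u\ge|x|\ge d^{-1/2}$ for all $i$. Hence $H(u)\le\sqrt d\sum_in_i=\sqrt d\,T^*/2$. \qed

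\subsubsection{Proof of Proposition~\ref{prop:dir}}

\paragraph{Step 1: a decomposition of the identity.}
Consider the conic program in $b_i\in\R^d$ and $c_i\in\R$,
\begin{equation}\label{eq:socp}
\min\Bigl\{\sum_ic_i:\ \sum_ib_i\nu_i^{\top}=I_d,\quad\sum_ic_i\nu_i=0,\quad|b_i|\le c_i\Bigr\}.
\end{equation}
Its dual maximizes $\tr Q$ over $Q\in\R^{d\times d}$ and $z\in\R^d$, subject to $|Q\nu_i|\le s_i:=1-\ip{\nu_i}z$ for all $i$.

Take a dual feasible pair. Then $z\in P$, so every point of $P-z=\{y:\ip{\nu_i}y\le s_i\text{ for all }i\}$ has norm at most $2R$. Let $X\sim\mathcal N(0,I_d)$. We can write $\ip{\nu_i}{Q^\top X}=s_iW_i$, where each $W_i$ is a centered Gaussian of variance at most one. Hence $|Q^\top X|\le2R\max_i|W_i|$. Since $\E e^{W_i^2/4}\le\sqrt2$, Jensen's inequality gives $\E\max_iW_i^2\le4\ln(2K)$. Therefore
\[
\tr Q\le\sqrt d\,\bigl(\E|Q^\top X|^2\bigr)^{1/2}\le4R\sqrt{d\ln(2K)}.
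\]
The dual is strictly feasible at $(0,0)$. By conic duality, \eqref{eq:socp} has a solution whose value is at most this bound.

\paragraph{Step 2: an exact sparse solution.}
Let $\mathcal S\subset\{\pm1\}^d$ be a four-wise independent family of polynomial size \cite{ABI}. Put $\|b\|_*=\frac2{|\mathcal S|}\sum_{s\in\mathcal S}|\ip sb|$. The second moment of $\ip sb$ is $|b|^2$ and its fourth moment is at most $3|b|^4$, so H\"older's inequality gives $|b|\le\|b\|_*\le2|b|$. Replacing $|b_i|$ by $\|b_i\|_*$ turns \eqref{eq:socp} into a linear program. Its optimal solution is rational, is feasible for \eqref{eq:socp}, and has value
\[
\Lambda=\sum_ic_i\le8R\sqrt{d\ln(2K)}.
\]
Next multiply each pair $(b_i,c_i)$ by a nonnegative scalar, minimizing $\Lambda$ subject to the $d^2+d$ equalities. A basic optimal solution leaves at most $d^2+d$ nonzero pairs.

\paragraph{Step 3: the directions.}
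Put $\theta_i=b_i/c_i$ when $c_i>0$, so that $|\theta_i|\le1$. Let $k=\lceil\ln(2K)/\ln(2d)\rceil$. Let $\Theta$ consist of all nonzero averages of $k$ vectors from $\{\pm\theta_i\}$, with repetition allowed. Then $|\Theta|\le(2d)^{2k}\le(4dK)^2$. Put $w_i^0=c_i/\Lambda$ and $B=2\Lambda/\sqrt k$, so that $B\le16\sqrt{d\ln(2d)}\,R$.

Fix $u\ne0$. The two equalities in \eqref{eq:socp} give
\[
u=\sum_ic_i\ip{\nu_i}u\,\theta_i,\qquad L:=\sum_ic_i|\ip{\nu_i}u|=2\Lambda\sum_iw_i^0\ip{\nu_i}u_+>0.
\]
Draw the vector $\operatorname{sign}(\ip{\nu_i}u)\,\theta_i$ with probability $c_i|\ip{\nu_i}u|/L$, and let $\theta$ be the average of $k$ independent draws. Then $\theta\in\Theta\cup\{0\}$, $\E\theta=u/L$, and $\E|\theta|^2\le|u|^2/L^2+1/k$. Writing $m(u)\ge0$ for the maximum in \eqref{eq:dir}, we obtain
\[
\frac{|u|^2}L=\E\ip\theta u\le m(u)\,\E|\theta|\le m(u)\Bigl(\frac{|u|}L+\frac1{\sqrt k}\Bigr).
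\]
Multiplying by $L$ gives \eqref{eq:dir}. \qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Write $\rho=\rho(\nu)$. We use exact convex quadratic programming \cite{KTK} and approximate convex minimization by the ellipsoid method \cite{GLS}. Both run in polynomial time.

\paragraph{Infeasible case.}
Each $\gamma_i^2$ is the value of a convex quadratic program. Round $\gamma_i$ down to a rational within a factor two. This preserves the inequality $p_i\gamma_i\le|x|$ in the proof of Proposition~\ref{prop:inf}, and at most doubles $H$.

By linear programming, find $u_0$ in the domain of $H$ with $|u_0|\le1/2$. The minimum of $H$ is attained in the convex set
\[
\{u:\ |u|\le1,\ \gamma_i\ip{\nu_i}u\ge1/(2H(u_0))\text{ for all }i\}.
\]
This set contains a ball around $u_0$ whose radius has polynomial bit length, and $H\ge|\nu_1|^{-2}$ on it. The ellipsoid method therefore finds a rational $u$ that minimizes $H$ within a factor two. Return the associated $w$ and $v=1/H(u)$. By Proposition~\ref{prop:inf}, $\rho^2/(4\sqrt d)\le v\le\rho_w^2$.

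\paragraph{Feasible case.}
Every $u\in P$ has $f_w(u)\le1$ for all $w$, so $\rho|u|\le1$ by Lemma~\ref{lem:formula}(a). If $P$ is unbounded, then $\rho=0$, and we return $v=0$ with any $w$. Otherwise $R\le1/\rho$, and we apply Proposition~\ref{prop:dir}.

The function $G$ is concave. Its value and a supergradient are given by $|\Theta|$ convex quadratic programs. By monotonicity and homogeneity, its maximum on $\Delta$ is at most $K$ times its value at the uniform allocation. The ellipsoid method thus finds $w^1\in\Delta$ such that $G_1=G(w^1)$ is at least half of the maximum. If $\ip\theta u=1$, then $|\theta|^2f_w(u)\ge\rho_w^2|\theta|^2|u|^2\ge\rho_w^2$. So $G(w)\ge\rho_w^2$ for every $w$, and $G_1\ge\rho^2/2$.

Let $w=(w^0+w^1)/2$. Fix a unit vector $u$ and put $F=2f_w(u)=f_{w^0}(u)+f_{w^1}(u)$. Jensen's inequality and the definition of $G$ give
\[
\sum_iw_i^0\ip{\nu_i}u_+\le\sqrt F,\qquad\max_{\theta\in\Theta}\frac{\ip\theta u}{|\theta|}\le\sqrt{F/G_1}.
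\]
By \eqref{eq:dir}, $1\le\sqrt{F/G_1}+BF/\sqrt{G_1}$. One of the two terms is at least $1/2$. Since $u$ was arbitrary,
\[
\rho_w^2\ \ge\ \min\Bigl(\frac{G_1}8,\frac{\sqrt{G_1}}{4B}\Bigr)\ \ge\ \frac{\rho^2}{64\sqrt2\,\sqrt{d\ln(2d)}}.
\]
Return as $v$ the middle expression, rounded down to a rational within a factor $1.1$. This gives a certifier with $\alpha=100\sqrt{d\ln(2d)}$, and Lemma~\ref{lem:stop} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:diam}}

By linear programming, find the affine hull of the polytope and a relative interior point. We may assume that the dimension is positive. After a translation and a rational change of coordinates of distortion at most two, the polytope has the form $P$ of Proposition~\ref{prop:dir}, in dimension at most $d$. Its diameter lies in $[R,2R]$. Compute
\[
R_1=\max_{\theta\in\Theta}\max_{u\in P}\frac{\ip\theta u}{|\theta|},\qquad\hat R=\max\Bigl(R_1,\frac B{16\sqrt{d\ln(2d)}}\Bigr)\le R.
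\]
At a point of $P$ with norm $R$, \eqref{eq:dir} gives
\[
R^2\le(R+B)R_1\le R\hat R+16\sqrt{d\ln(2d)}\,\hat R^2.
\]
Hence $R\le\bigl(1+4(d\ln(2d))^{1/4}\bigr)\hat R$.

For the lower bound, take the polytope $\{u\ge0:Au=0,\ \ip au\le1\}$ from Proposition~\ref{prop:gap}. It contains the origin and is bounded by (i). For a satisfiable formula its diameter is at least $D^{-1/4}$, by (ii). For a far formula it is at most $4D^{-1/2+\eta}$, by (iii). The ambient dimension is at most $D^{1+\eta}$, so the claim follows from $(\ast)$ with $\eta$ small. \qed

\end{document}
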